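\documentclass[envcountsame,a4paper,12pt]{llncs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sl}{\mathbb{S}}
\newcommand{\rat}{\mathbb{Q}_{[0,1]}}
\newcommand{\tuple}[1]{\boldsymbol{#1}}
\newcommand{\pperp}{\perp\!\!\!\perp}
\newcommand{\pci}[3]{#2\pperp_{#1}#3}
\newcommand{\FOprob}{\mathrm{FO}(\pperp_{\mathrm c},\approx)}
\newcommand{\ESOf}{\mathrm{ESOf}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\ar}{\mathrm{ar}}
\title{Probabilistic team semantics and\\ existential second-order logic via sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Durand, Hannula, Kontinen, Meier, and Virtema characterised first-order logic with probabilistic independence and marginal identity atoms by an existential second-order logic that quantifies over distributions. We give a short, self-contained proof of this equivalence in its original setting of finite structures, nonempty teams, and rational probabilities. The proof needs no normal form and no Skolemisation. Numerical terms are read as probabilities of events about independent samples, and identities between terms as couplings. We also cover negated numerical identities, which the original argument leaves out. This last step uses the rationality of the probabilities and is known to be impossible over the reals.
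\end{abstract}

\section{Introduction}

In team semantics \cite{Hodges,Vaananen} a formula describes a set of assignments, and in probabilistic team semantics it describes a probability distribution on assignments. The logic $\FOprob$ adds to first-order logic the atoms $\pci{\tuple x}{\tuple y}{\tuple z}$, for conditional independence, and $\tuple x\approx\tuple y$, for equality in distribution. The main theorem of Durand et~al.~\cite{DHKMV} determines its expressive power. Over finite structures and with rational probabilities, $\FOprob$ defines the same properties of nonempty teams as $\ESOf$, a two-sorted existential second-order logic with sums, products, and quantifiers over distributions.

The difficult direction leads from $\ESOf$ to $\FOprob$, and in \cite{DHKMV} it passes through a normal form. Each numerical subterm is named by a new distribution, and first-order existential quantifiers are Skolemised. Function quantifiers are then moved across universal quantifiers, which rescales the functions and makes it necessary to rewrite every product. Finally, sums and products are simulated by two separate constructions.

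In this paper we translate a formula as it stands, using two observations. First, conditioning a team on the first-order variables in scope cuts it into \emph{slices}, and each slice can carry its own interpretation of the function variables. A function quantifier thus becomes an ordinary existential quantifier, wherever it occurs. Second, up to a power of the size of the structure, every numerical term is the probability of an event about independent samples. One clause therefore handles all identities between terms, however deeply sums and products are nested.

\begin{example}
The term $\SUM_x(f(x)\times f(x))$ is the probability that two independent samples $z_1,z_2$ from $f$ coincide. It equals $\SUM_x(g(x)\times g(x))$ exactly when such a pair can be drawn jointly with a pair $z_1',z_2'$ of independent samples from $g$ so that $z_1=z_2\leftrightarrow z_1'=z_2'$ always holds. This condition mentions only independence, equality in distribution, and a first-order formula.
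\end{example}

The syntax of $\ESOf$ also contains negated numerical identities $i\neq j$, for which the translation in \cite{DHKMV} has no case. Hannula et~al.~\cite[footnote~2]{HKVV}, who work over the reals, point out that the argument covers only the \emph{loose} fragment, where these are forbidden. Over the reals the restriction is necessary. We show that over the rationals it is not, essentially because $r^2+r=1$ has no rational solution (Lemma~\ref{lem:neq}). Hence the equivalence holds for all of $\ESOf$, as originally stated. We have not found this observation in the literature.

\emph{Previous work on the translations:}
The two atoms originate in multiteam semantics \cite{multi}, and real-valued teams are studied in \cite{facets,HKVV}. Later characterisations of related logics \cite{HV,negation} adapt the normal form of \cite{DHKMV}. They need a further lemma, because a term with a vacuous summation can exceed $1$ and so cannot be named by a distribution (see \cite[Section~5]{negation}). Gr\"adel and Wilke \cite{GW} also use Skolemisation in their translation for multiteams. We prove the equivalence without using any result of these papers, but we do borrow ideas. From \cite{DHKMV} we take the coding of a distribution by a tuple of variables, the use of independence for multiplication, and the control of a disjunction by a determined flag. Our translation in the easy direction is theirs, with small changes that remove case distinctions. For ordinary teams, Galliani \cite{Galliani} and R\"onnholm \cite{Ronnholm} store relations in tuples of variables, and R\"onnholm uses disjunctions that preserve the stored values. Translations indexed by the variables in scope occur, e.g., in \cite{Engstrom}. Independent samples from the domain are the basis of Halpern's statistical probability terms \cite{Halpern}, and coupling is a textbook technique \cite{Lindvall}.

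\section{Existential second-order logic over rational distributions}

This section and the next fix the definitions, which are those of \cite{DHKMV}. A structure $\A$ has a finite nonempty domain $A$ and a relational vocabulary. Let $\rat$ be the set of rationals in $[0,1]$. A \emph{distribution} on a finite nonempty set is a function into $\rat$ whose values sum to $1$. A function symbol $f$ is always interpreted by a distribution on $A^{\ar(f)}$. The numerical terms and the formulae of $\ESOf$ are
\begin{align*}
i&::= f(\tuple x)\mid i\times i\mid \SUM_{\tuple x}\,i,\\
\phi&::= \lambda\mid i=j\mid i\neq j\mid \phi\land\phi\mid\phi\lor\phi\mid\exists x\phi\mid\forall x\phi\mid\exists f\phi,
\end{align*}
where $i,j$ are terms and $\lambda$ is a \emph{literal}, that is, one of $x=y$, $x\neq y$, $R(\tuple x)$, and $\neg R(\tuple x)$. The semantics is Tarskian. First-order variables range over $A$, the operator $\SUM_{\tuple x}$ sums over all values of $\tuple x$, and $\exists f$ ranges over distributions. The value of $i$ under an assignment $s$ is a nonnegative rational $[i]^\A_s$. A formula is \emph{loose} if it has no subformula $i\neq j$.

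Equalities between tuples are read componentwise, and $\tuple x\setminus\tuple y$ lists the variables of $\tuple x$ that are not in $\tuple y$. Auxiliary variables introduced by an abbreviation or a translation are always fresh. If $|A|=1$, then every term has value $1$. Consequently, the loose formula
\[
\exists g\exists a\exists b\,\big(a\neq b\land g(a)=\SUM_c\,g(c)\land i=g(b)\big)
\]
says in every structure that $i$ has value $0$. We abbreviate it by $i=0$.

\section{Probabilistic Team Semantics}

\subsection{Probabilistic teams}

Let $D$ be a finite set of variables. A \emph{(probabilistic) team} $\X$ of $\A$ with domain $D$ is either a distribution on the assignments $D\to A$ or the \emph{empty team}, which gives every assignment weight $0$. (A distribution on only some of the assignments is identified with its extension by zero.) We write $|\X_\alpha|$ for the total weight of the assignments that satisfy a condition $\alpha$. The \emph{law} of a tuple $\tuple v$ in $\X$ is the function $\tuple a\mapsto|\X_{\tuple v=\tuple a}|$. By $\X|\alpha$ we denote $\X$ conditioned on $\alpha$, which we take to be the empty team if $|\X_\alpha|=0$.

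Let $F$ map assignments to distributions on $A$. The team $\X[F/y]$ has domain $D\cup\{y\}$ and is obtained by drawing $s$ from $\X$ and then giving $y$ a new value drawn from $F(s)$. If every $F(s)$ is uniform, we write $\X[A/y]$. If every $F(s)$ is concentrated on $a$, we write $\X[a/y]$.

\begin{definition}
The formulae of $\FOprob$ are built from literals and the atoms $\tuple u\approx\tuple v$ (with $|\tuple u|=|\tuple v|$) and $\pci{\tuple w}{\tuple u}{\tuple v}$ by means of $\land$, $\lor$, $\exists$, and $\forall$. Their semantics is as follows.
\begin{align*}
\A\models_\X\lambda &\iff \text{every assignment of positive weight satisfies }\lambda,\\
\A\models_\X\tuple u\approx\tuple v &\iff \tuple u\text{ and }\tuple v\text{ have the same law in }\X,\\
\A\models_\X\pci{\tuple w}{\tuple u}{\tuple v} &\iff \text{for all assignments }s,\\
&\qquad\quad|\X_{\tuple w\tuple u=s(\tuple w\tuple u)}|\cdot|\X_{\tuple w\tuple v=s(\tuple w\tuple v)}|=|\X_{\tuple w\tuple u\tuple v=s(\tuple w\tuple u\tuple v)}|\cdot|\X_{\tuple w=s(\tuple w)}|,\\
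\A\models_\X\psi\land\theta &\iff \A\models_\X\psi\text{ and }\A\models_\X\theta,\\
\A\models_\X\psi\lor\theta &\iff \A\models_\Y\psi\text{ and }\A\models_\Z\theta\text{ for some teams }\Y,\Z\\
&\qquad\quad\text{and some }q\in\rat\text{ with }\X=q\Y+(1-q)\Z,\\
\A\models_\X\forall y\psi &\iff \A\models_{\X[A/y]}\psi,\\
\A\models_\X\exists y\psi &\iff \A\models_{\X[F/y]}\psi\text{ for some }F.
\end{align*}
\end{definition}

The empty team satisfies every formula. For first-order $\alpha$ and $\beta$, the expressions $\neg\alpha$ and $\alpha\leftrightarrow\beta$ stand for their negation normal forms. If $\tuple x$ lists the domain of a nonempty team $\X$, then $f_\X$ denotes the law of $\tuple x$ in $\X$.

\subsection{Extensions and slices}

An \emph{extension} of $\X$ is a team with a larger domain in which the variables of $D$ have the same joint law as in $\X$. The \emph{$\tuple w$-slices} of $\X$ are the nonempty teams of the form $\X|(\tuple w=\tuple a)$. We collect the elementary facts that we need.

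\begin{proposition}\label{prop:basic}
Let $\X$ be a team of $\A$ with domain $D$, and let $\alpha$ be first-order.
\begin{enumerate}
\item[(i)] The teams $\X[F/y]$ are exactly the teams with domain $D\cup\{y\}$ in which $D\setminus\{y\}$ has the same joint law as in $\X$. Thus, for fresh $\tuple y$, the team $\X$ satisfies $\exists\tuple y\psi$ iff some extension of $\X$ to $\tuple y$ satisfies $\psi$.
\item[(ii)] $\X$ satisfies $\alpha$ iff every assignment of positive weight does.
\item[(iii)] $\X$ satisfies $(\alpha\land\psi)\lor(\neg\alpha\land\theta)$ iff $\X|\alpha$ satisfies $\psi$ and $\X|\neg\alpha$ satisfies $\theta$.
\item[(iv)] For disjoint tuples $\tuple w,\tuple u,\tuple v$, the atoms $\tuple w\tuple u\approx\tuple w\tuple v$, $\pci{\tuple w}{\tuple u}{\tuple v}$, and $\pci{\tuple w}{\tuple u}{\tuple u}$ say, respectively, that in every $\tuple w$-slice $\tuple u$ and $\tuple v$ have the same law, that they are independent, and that $\tuple u$ is constant.
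\end{enumerate}
\end{proposition}
\begin{proof}
(i) Passing to $\X[F/y]$ does not affect $D\setminus\{y\}$. To obtain a prescribed team, let $F(s)$ be its conditional law of $y$ given the values of $s$ on $D\setminus\{y\}$, whenever these have positive probability.
(ii) Use induction on $\alpha$. For a disjunction, split according to the truth of the first disjunct. For $\exists y$, concentrate $F(s)$ on a witness.
(iii) By (ii), in a witnessing split $q\Y$ and $(1-q)\Z$ must be the parts of $\X$ on which $\alpha$ is true and false. Conversely, these parts give a split with $q=|\X_\alpha|$.
(iv) Divide the defining equations by $|\X_{\tuple w=\tuple a}|$ or its square when this is nonzero; otherwise they read $0=0$. For the last atom the result says that every value of $\tuple u$ has probability $0$ or $1$ in the slice. \qed
\end{proof}

\section{Translation from $\FOprob$ to $\ESOf$}

In this direction it suffices to write down the semantics.

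\begin{theorem}\label{thm:toESO}
For every $\phi\in\FOprob$ with free variables among $\tuple x=(x_1,\dots,x_n)$ there is a loose $\ESOf$ sentence $\phi^*(f)$, whose only free function variable is $f$, such that for all structures $\A$ and all nonempty teams $\X$ of $\A$ with domain $\tuple x$,
\[
\A\models_\X\phi\iff(\A,f_\X)\models\phi^*(f).
\]
\end{theorem}
\begin{proof}
We use induction on $\phi$, for all $\tuple x$ at once. For a tuple $\tuple v$ of variables from $\tuple x$, possibly with repetitions, the term $M_{\tuple v}:=\SUM_{\tuple x\setminus\tuple v}f(\tuple x)$ has value $|\X_{\tuple v=s(\tuple v)}|$ under $s$. Let primes denote the renaming of $\tuple x$ to a fresh copy $\tuple x'$. Put
\begin{align*}
\lambda^*&:=\forall\tuple x\,(f(\tuple x)=0\lor\lambda),\\
(\pci{\tuple w}{\tuple u}{\tuple v})^*&:=\forall\tuple x\,(M_{\tuple w\tuple u}\times M_{\tuple w\tuple v}=M_{\tuple w\tuple u\tuple v}\times M_{\tuple w}),\\
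(\tuple u\approx\tuple v)^*&:=\forall\tuple x\,\big(f(\tuple x)=0\lor\exists\tuple x'(\tuple u=\tuple v'\land M_{\tuple u}=M'_{\tuple v})\big),\\
(\psi\land\theta)^*&:=\psi^*(f)\land\theta^*(f).
\end{align*}
The third line says that the laws of $\tuple u$ and $\tuple v$ agree on the support of the former. As both have total weight $1$, this means that they are equal. The other lines restate the semantics.

Let $(\psi\lor\theta)^*$ be the disjunction of $\psi^*(f)$, $\theta^*(f)$, and
\begin{multline*}
\exists g_0g_1hk\,\Big(\psi^*(g_0)\land\theta^*(g_1)\land\forall\tuple x\,\big(f(\tuple x)=\SUM_c\,h(\tuple x,c)\big)\\
{}\land\forall c\bigvee_{b\in\{0,1\}}\forall\tuple x\,\big(h(\tuple x,c)=k(c)\times g_b(\tuple x)\big)\Big).
\end{multline*}
The first two disjuncts account for splits with an empty part. In the third, the conditions on $h$ and $k$ imply that $f=qg_0+(1-q)g_1$ for some $q\in\rat$. Conversely, given such a $q$, let $k$ put the weights $q$ and $1-q$ on two elements, and define $h$ by the last conjunct. (If $|A|=1$, then $f=g_0$ and the first disjunct holds.)

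For the quantifiers let $\tuple v:=\tuple x\setminus y$, translate $\psi$ relative to the tuple $\tuple vy$, and put
\[
(\exists y\psi)^*:=\exists g\,\big(\forall\tuple v\,(\SUM_y\,g(\tuple v,y)=M_{\tuple v})\land\psi^*(g)\big).
\]
This is correct by Proposition~\ref{prop:basic}(i). For $(\forall y\psi)^*$, add the conjunct $\forall\tuple vyz\,(g(\tuple v,y)=g(\tuple v,z))$ in the scope of $\exists g$, which singles out $\X[A/y]$. \qed
\end{proof}

\section{Translation from $\ESOf$ to $\FOprob$}

We first remove negated identities, then express terms as probabilities, and then translate by a single induction. The first lemma is the only place where it matters that probabilities are rational.

\begin{lemma}\label{lem:neq}
Over structures with at least two elements, every $\ESOf$ formula is equivalent to a loose one.
\end{lemma}
\begin{proof}
It suffices to express $i<j$ by a loose formula, since $i\neq j$ is equivalent to $i<j\lor j<i$. Define successively
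\begin{align*}
(i\leq j)&:=\exists g\exists a\,\big(i=g(a)\times j\big),\\
(0<i)&:=\exists h\exists a\exists b\,\big(a\neq b\land h(a,a)=h(b,b)\times h(b,b)\\
&\hspace{7em}{}\land\forall xy\,(xy=aa\lor xy=bb\lor h(x,y)\leq i)\big),\\
(i<j)&:=\exists g\exists a\exists b\,\big(a\neq b\land i=g(a)\times j\land 0<g(b)\times j\big).
\end{align*}
The first formula has the intended meaning because $g(a)$ can be any number in $\rat$.

If the second formula holds and $i$ has value $0$, then $h$ vanishes outside $(a,a)$ and $(b,b)$. The rational $r=h(b,b)$ then satisfies $r^2+r=1$, which is impossible. If $i$ is positive, choose a rational $r$ so close below $(\sqrt5-1)/2$ that $0\leq 1-r-r^2\leq i$. The weights $r^2$, $r$, and $1-r-r^2$ on $(a,a)$, $(b,b)$, and $(a,b)$ define a witness $h$.

The third formula implies $j>0$ and $g(b)>0$, hence $g(a)<1$ and $i<j$. Conversely, if $i<j$, take $g(a)=i/j$ and $g(b)=1-i/j$. \qed
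\end{proof}

Reserve a new unary function symbol $d$ for the uniform distribution on $A$. A \emph{test} $T$ consists of a list $\tuple z_1{:}f_1,\dots,\tuple z_m{:}f_m$ and a conjunction $\alpha_T$ of equalities between variables. Here the $f_l$ are function symbols, not necessarily different, and the $\tuple z_l$ are disjoint tuples of distinct variables with $|\tuple z_l|=\ar(f_l)$. The variables of $\tuple z_T:=\tuple z_1\dots\tuple z_m$ are the \emph{samples} of $T$, and they may be renamed at will. The other variables of $\alpha_T$ are its \emph{parameters}. We write $[T]^\A_s$ for the probability that $\alpha_T$ holds when the parameters are given by $s$ and the $\tuple z_l$ are drawn independently from the distributions $f_l^\A$.

\begin{lemma}\label{lem:test}
For every term $i$ and every sufficiently large integer $e$ there is a test $T$ such that
\[
[T]^\A_s=|A|^{-e}\cdot[i]^\A_s\quad\text{for all $\A$ and $s$.}
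\]
Its parameters are free variables of $i$, and its function symbols other than $d$ occur in $i$.
\end{lemma}
\begin{proof}
Adding samples $u{:}d$, $v{:}d$ and the conjunct $u=v$ raises $e$ by one. So it suffices to find a test for some $e$, which we do by induction on $i$. For $f(\tuple x)$, take $\tuple z{:}f$ with the condition $\tuple z=\tuple x$ and $e=0$. For $i\times j$, take tests for $i$ and $j$ with fresh, disjoint samples, concatenate the lists, and conjoin the conditions. By independence the probabilities multiply, and the exponents add. For $\SUM_x\,i$, take a test for $i$ in which $x$ is not a sample, and add $x{:}d$ to its list. This averages the probability over the values of $x$, so the exponent grows by one. A sum over a tuple is an iterated sum. \qed
\end{proof}

We now define the translation. To each function symbol $f$, including $d$, assign its own tuple $\tuple y_f$ of $\ar(f)$ fresh variables. Let $\phi$ be loose, with free first-order variables among $\tuple w$. After renaming, we may assume that no variable of either kind is quantified twice, and that no quantified variable is also free or in $\tuple w$. The formula $\phi^{\tuple w}\in\FOprob$ is given by
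\begin{align*}
\lambda^{\tuple w}&:=\lambda,\\
(\psi\land\theta)^{\tuple w}&:=\psi^{\tuple w}\land\theta^{\tuple w},\\
(\exists f\psi)^{\tuple w}&:=\exists\tuple y_f\,\psi^{\tuple w},\\
(\forall x\psi)^{\tuple w}&:=\forall x\,\psi^{\tuple wx},\\
(\exists x\psi)^{\tuple w}&:=\exists x\,(\pci{\tuple w}{x}{x}\land\psi^{\tuple wx}),\\
(\psi\lor\theta)^{\tuple w}&:=\exists uv\,\big(\pci{\tuple w}{uv}{uv}\land((u=v\land\psi^{\tuple w})\lor(u\neq v\land\theta^{\tuple w}))\big),\\
(i=j)^{\tuple w}&:=\exists\tuple z_T\tuple z_U\,\big(\delta_T\land\delta_U\land(\alpha_T\leftrightarrow\alpha_U)\big).
\end{align*}
In the last clause, $T$ and $U$ are tests for $i$ and $j$ with the same exponent $e$ and with fresh, disjoint samples. The formula $\delta_T$ is
\[
\bigwedge_{l=1}^m\big(\tuple w\tuple z_l\approx\tuple w\tuple y_{f_l}\;\land\;\pci{\tuple w}{\tuple z_l}{\tuple z_1\dots\tuple z_{l-1}}\big),
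\]
and $\delta_U$ is defined likewise. Independence atoms with an empty side, and empty conjunctions, are true.

A $\tuple w$-slice $\Sl$ determines an assignment, namely the constant values of $\tuple w$. It also determines an expansion of $\A$, in which $f$ is the law of $\tuple y_f$ in $\Sl$. We write $\Sl\Vdash\phi$ if $\phi$ is true in this expansion under this assignment. Only the law of each separate tuple $\tuple y_f$ matters here, so no independence between these tuples has to be maintained.

\begin{lemma}\label{lem:main}
Let $|A|\geq2$, and let $\phi$ and $\tuple w$ be as above. Let $\X$ be a team whose domain contains $\tuple w$, $\tuple y_d$, and $\tuple y_f$ for each $f$ free in $\phi$, but no variable quantified in $\phi^{\tuple w}$. If $\tuple y_d$ is uniform in every $\tuple w$-slice of $\X$, then
\[
\A\models_\X\phi^{\tuple w}\iff\Sl\Vdash\phi\text{ for every $\tuple w$-slice $\Sl$ of }\X.
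\]
\end{lemma}
\begin{proof}
We use induction on $\phi$, applying Proposition~\ref{prop:basic} throughout. To extend $\X$ is to extend each slice separately, in any way, while keeping the weights of the slices. This does not change the law of the old variables in any slice. Literals and conjunctions are immediate.
\begin{enumerate}
\item Let $\phi$ be $\exists f\psi$. An extension of $\X$ to $\tuple y_f$ selects an interpretation of $f$ for each slice, and every selection arises in this way. By the induction hypothesis, some extension satisfies $\psi^{\tuple w}$ iff for each slice some interpretation of $f$ makes $\psi$ true.

\item Let $\phi$ be $\forall x\psi$ or $\exists x\psi$. The $\tuple wx$-slices of $\X[A/x]$ are the teams $\Sl[a/x]$, for all $\tuple w$-slices $\Sl$ of $\X$ and all $a\in A$. An extension satisfying $\pci{\tuple w}{x}{x}$ instead selects one arbitrary element $a_\Sl$ for each $\Sl$, and its $\tuple wx$-slices are the teams $\Sl[a_\Sl/x]$. Since $\Sl[a/x]$ determines the same distributions as $\Sl$, both claims follow from the induction hypothesis.

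\item Let $\phi$ be $\psi\lor\theta$. An extension $\Y$ satisfying $\pci{\tuple w}{uv}{uv}$ gives $uv$ a constant value on each slice. It thereby divides the slices into those of $\Y|(u=v)$ and those of $\Y|(u\neq v)$. As $|A|\geq 2$, every division arises. By Proposition~\ref{prop:basic}(iii) and the induction hypothesis, $\X$ satisfies $\phi^{\tuple w}$ iff the slices can be divided into a class with $\Sl\Vdash\psi$ and a class with $\Sl\Vdash\theta$.

\item Let $\phi$ be $i=j$. Fix a slice $\Sl$, together with the assignment and the distributions that it determines. In an extension of $\Sl$, the formula $\delta_T$ says that $\tuple z_T$ has the product law $\mu:=f_1\otimes\dots\otimes f_m$. Likewise, $\delta_U$ says that $\tuple z_U$ has the corresponding product law $\nu$. By Lemma~\ref{lem:test},
\[
\Sl\Vdash i=j\iff\mu(\alpha_T)=\nu(\alpha_U).
\]
It remains to see that this equation holds iff $\mu$ and $\nu$ are the marginals of a joint law under which $\alpha_T\leftrightarrow\alpha_U$ has probability $1$. Such a law clearly forces the equation. Conversely, if both sides equal $q$, take
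\[
q\cdot(\mu|\alpha_T)\otimes(\nu|\alpha_U)\;+\;(1-q)\cdot(\mu|\neg\alpha_T)\otimes(\nu|\neg\alpha_U),
\]
omitting a summand whose coefficient is $0$. \qed
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:fromESO}
For every $\ESOf$ sentence $\phi(p)$ with one free function variable $p$ there is a formula $\Phi\in\FOprob$, with free variables among $\tuple x=(x_1,\dots,x_{\ar(p)})$, such that for all structures $\A$ and all nonempty teams $\X$ of $\A$ with domain $\tuple x$,
\[
\A\models_\X\Phi\iff(\A,f_\X)\models\phi(p).
\]
\end{theorem}
\begin{proof}
Let $\psi$ be the loose sentence given by Lemma~\ref{lem:neq}, with its bound variables different from $\tuple x$. Take $\tuple y_p:=\tuple x$ and $\Phi_2:=\forall\tuple y_d\,\psi^{\emptyset}$, where $\emptyset$ is the empty tuple. The team $\X[A/\tuple y_d]$ is its own only $\emptyset$-slice. In it $\tuple y_d$ is uniform and $\tuple y_p$ has law $f_\X$. By Lemma~\ref{lem:main}, $\Phi_2$ is as required whenever $|A|\geq2$.

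If $|A|=1$, every term has value $1$. Then $\phi$ is equivalent to the first-order sentence $\Phi_1$ obtained by deleting the function quantifiers and replacing each $i=j$ by $\forall u\,(u=u)$ and each $i\neq j$ by $\exists u\,(u\neq u)$. Let $\varepsilon:=\forall uv\,(u=v)$. By Proposition~\ref{prop:basic}(ii) and (iii), $\Phi:=(\varepsilon\land\Phi_1)\lor(\neg\varepsilon\land\Phi_2)$ works for all $\A$. \qed
\end{proof}

\begin{corollary}
Over finite structures, $\FOprob$ defines the same properties of nonempty teams as
\begin{enumerate}
\item[(i)] $\ESOf$, if probabilities are rational in both logics;
\item[(ii)] the loose fragment of $\ESOf$, if probabilities are real in both logics.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{thm:toESO} and~\ref{thm:fromESO}. Apart from Lemma~\ref{lem:neq}, which loose sentences do not need, all proofs hold verbatim with $[0,1]$ in place of $\rat$. This gives (ii). \qed
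\end{proof}

Part (i) is the main theorem of \cite{DHKMV}, and part (ii) is the form in which it is used in \cite{HKVV}. The restriction in (ii) cannot be dropped. Over the reals, a formula of $\FOprob$ defines a closed set of teams of each fixed structure (\cite{HKVV}; see the proof of \cite[Proposition~4]{negation}), whereas $\exists xy\,(p(x)\neq p(y))$ does not when $|A|\geq2$.

\section{Conclusion}

The translation from $\ESOf$ to $\FOprob$ needs only a reading of terms as tests and one induction in which each slice of a team acts as a model. With rational probabilities, three further formulae eliminate negated identities and give the equivalence for the whole of $\ESOf$. The tests use independence for nested sums and products alike, so our translation does not reproduce the finer results of \cite{HV} on additive fragments, where independence atoms are unavailable. It would be interesting to know whether slices simplify those proofs as well.

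\begin{thebibliography}{99}

\bibitem{multi}
Durand, A., Hannula, M., Kontinen, J., Meier, A., Virtema, J.: Approximation and dependence via multiteam semantics. In: FoIKS 2016. arXiv:1510.09040

\bibitem{DHKMV}
Durand, A., Hannula, M., Kontinen, J., Meier, A., Virtema, J.: Probabilistic team semantics. In: FoIKS 2018. LNCS, vol. 10833, pp. 186--206. Springer (2018). arXiv:1803.02180

\bibitem{Engstrom}
Engstr\"om, F.: Generalized quantifiers using team semantics. arXiv:2404.17295 (2024)

\bibitem{Galliani}
Galliani, P.: Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. Ann. Pure Appl. Logic 163(1), 68--84 (2012)

\bibitem{GW}
Gr\"adel, E., Wilke, R.: Logics with multiteam semantics. arXiv:2011.09834 (2020)

\bibitem{Halpern}
Halpern, J.Y.: An analysis of first-order logics of probability. Artif. Intell. 46(3), 311--350 (1990)

\bibitem{facets}
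Hannula, M., Hirvonen, \AA., Kontinen, J., Kulikov, V., Virtema, J.: Facets of distribution identities in probabilistic team semantics. In: JELIA 2019. LNCS, vol. 11468, pp. 304--320. Springer (2019)

\bibitem{negation}
Hannula, M., Hirvonen, M., Kontinen, J., Mahmood, Y., Meier, A., Virtema, J.: Logics with probabilistic team semantics and the Boolean negation. J. Log. Comput. 35(3), exaf021 (2025). Numbering as in arXiv:2306.00420

\bibitem{HKVV}
Hannula, M., Kontinen, J., Van den Bussche, J., Virtema, J.: Descriptive complexity of real computation and probabilistic independence logic. In: LICS 2020. ACM (2020). arXiv:2003.00644

\bibitem{HV}
Hannula, M., Virtema, J.: Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. Ann. Pure Appl. Logic 173(10), 103108 (2022)

\bibitem{Hodges}
Hodges, W.: Compositional semantics for a language of imperfect information. Log. J. IGPL 5(4), 539--563 (1997)

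\bibitem{Lindvall}
Lindvall, T.: Lectures on the Coupling Method. Wiley (1992)

\bibitem{Ronnholm}
R\"onnholm, R.: Capturing $k$-ary existential second order logic with $k$-ary inclusion-exclusion logic. arXiv:1502.05632 (2015)

\bibitem{Vaananen}
V\"a\"an\"anen, J.: Dependence Logic. Cambridge University Press (2007)

\end{thebibliography}

\end{document}
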